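# The Price of Aggregation: Tight Swarm Sizes for Offline Data Mixing under Log-Linear Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline data mixing trains a swarm of proxy models on mixes fixed in advance and proposes a mix from their scores. The Olmix study reports that the swarm can grow linearly with the number $m$ of domains, and that regressing on individual tasks beats regressing on averages. We determine how these two choices interact in the worst case.

Assume that $n$ tasks follow bounded log-linear laws with independent Gaussian noise. A method keeps $g\le n$ linear summaries of each run's scores, which must determine the average it minimizes. The domains have equal repetition caps that sum to $M\in[2,m]$. For fixed $n$, coefficient bound, noise level and sufficiently small target error, the minimax swarm size under the best summaries is $\Theta(m\log M)$ if $g=n$. Otherwise it is
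$$\Theta(mM+M^d),\qquad d=\lfloor\log_2\lceil n/g\rceil\rfloor+1 .$$
The lower bounds hold for every swarm distribution and every regression model. Without repetition constraints, $M=m$. Giving up one of the $n$ numbers then makes the swarm quadratic, and each doubling of the tasks per summary costs another factor of $m$.

## 1 Introduction

Choosing the proportions of a language model's training data is expensive, because each candidate mix must be tested by a training run. In the *offline mixing schema*, one trains a swarm of small proxy models, fits a regression model to their scores, and optimizes the fit.

Chen et al. (2026) examine this schema in Olmix. They find that about $3(m+1)$ runs suffice for $m$ domains (their RQ2). Separately, they find that one regression per task outperforms one per task family or one for the overall average (their RQ5), a choice they describe as trading expressivity against noise. These experiments leave open whether the swarm could be smaller. They also leave open whether a more expressive model could recover the same performance from the less noisy averages. We settle both questions in the worst case over bounded versions of Olmix's log-linear law, observed with Gaussian noise.

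**P1: The regression granularity problem (§3).** We ask what any offline method can do with $g$ linear summaries of $n$ task scores, when the summaries determine the average. Let $M$ be the sum of the caps that repetition constraints put on the domain weights. In the answers below, the caps are equal, $M\ge2$, the target error is small, and everything except $m$ and $M$ is fixed.

1. *Can the linear swarm size be improved?* No. Even with every task score, $\Omega(m\log M)$ runs are needed.
2. *Can a better regression model make up for aggregation?* Not as $M$ grows. If $g<n$, then $\Omega(mM+M^d)$ runs are needed, where $d=\lfloor\log_2\lceil n/g\rceil\rfloor+1$.
3. *Can better summaries help?* No. The same bound holds for any linear summaries fixed in advance, including overlapping families and signed combinations.

**P2: The swarm construction problem (§4).** We construct offline swarms that match these bounds up to constant factors, using plain averages over families of nearly equal size. The construction allows arbitrary caps. It also shows that when $M$ is bounded, linearly many runs suffice at every granularity.

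## 2 Related Work

**Mixing methods.** The log-linear law is due to Ye et al. (2025), who also model an aggregate loss as a sum of exponentials. RegMix (Liu et al., 2025) fits boosted trees to a single target. Four of the six earlier methods tabulated by Chen et al. (2026) regress on an aggregate. The theorems in Olmix concern mixture reuse and set estimation error aside, so they give no bound on swarm size. Iterative methods such as CLIMB (Diao et al., 2025) fall outside our lower bounds.

**Swarm design.** The closest theory is that of Baniecki et al. (2026), who prove optimality results for vertex designs in *linear* regression. Mao and Du (2026) compute optimal designs for first- and second-order Scheffé polynomials. Both model classes are closed under averaging tasks. The log-linear class is not, and our bounds measure the resulting cost.

Counting parameters does not reveal this cost. By a theorem of Sontag (2002) on analytic families, $O(nm)$ generic *noiseless* values determine the average law. The logarithm in our per-task bound is the one familiar from non-adaptive best-arm identification (Jamieson et al., 2013).

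**Learning mixtures.** Several ingredients come from learning theory:

- Hidden parities give statistical-query lower bounds for decision trees and mixtures of subcubes (Blum et al., 1994; Chen and Moitra, 2019). There the obstacle is computational, while here it concerns the number of observations.
- The halving step in Lemma 6 is the standard argument for short witness sets and partial identifiers (Kushilevitz et al., 1996; Wigderson and Yehudayoff, 2016).
- Rabani et al. (2014) reduce dimension with pairwise statistics before using higher-order ones. Mazumdar and Saha (2017) grow clusters from seed sets using noisy queries. Our construction follows both patterns.

We handle arbitrary linear summaries with the partition theorem of Tverberg (1966).

## 3 The Regression Granularity Problem

### 3.1 Problem Setup

**Domains and mixes.** A mix is a vector $p\in\triangle^{m-1}$. If domain $j$ has $N_j$ tokens, the target run uses $R$ tokens, and $\kappa$ repetitions are allowed, then its weight is capped at $u_j=\min\{1,\kappa N_j/R\}$.

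The *capacity* of a set of domains is $u(S)=\sum_{j\in S}u_j$. We write $M=u([m])$ and assume $M\ge2$. The feasible mixes are $Q=\{q\in\triangle^{m-1}:q\le u\}$. *Equal caps* means $u_j=M/m$, and $M=m$ is the unconstrained case.

**Model and evaluation.** Fix $B>0$. Task $i\in[n]$ has loss
$$f_i(p)=c_i+w_i\exp(A_i^\top p),\qquad c_i,w_i\in[0,1],\quad |A_{ij}|\le B. \tag{1}$$
Olmix absorbs the scale $w_i$ into $A_i$. We keep it separate, as Ye et al. do. The objective is $F=\frac1n\sum_i f_i$.

A proxy run at $p$ produces $y=f(p)+\sigma\xi\in\mathbb R^n$, where $\sigma>0$ and $\xi$ is a fresh standard Gaussian vector. As in Olmix's theory, there is no proxy-to-target transfer error. As in its recommended configuration, proxy mixes need not obey the caps.

**Summaries.** A *summary* is a matrix $W\in\mathbb R^{g\times n}$, $g\le n$, whose row space contains the all-ones vector. The method sees only $Wy$. A *family summary* partitions the tasks and reports the average of each part. Per-task, per-family and aggregated regression all use family summaries.

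**Goal.** An *offline method* chooses mixes $p^1,\dots,p^K$, possibly at random, before seeing any score. It then returns any $\hat q\in Q$. Its *regret* is $F(\hat q)-\min_QF$. Let $K^\star(W)$ be the least $K$ for which some offline method has expected regret at most $\varepsilon$ on every law (1).

### 3.2 What an Average Hides

Take two tasks and suppose that only domains $j$ and $k$ affect them. If both domains help the first task, the total loss is $e^{-B(p_j+p_k)}+1$. If each helps a different task, it is $e^{-Bp_j}+e^{-Bp_k}$.

Per-task scores on single-domain runs tell these cases apart. The totals, however, differ by
$$(1-e^{-Bp_j})(1-e^{-Bp_k})\le B^2p_jp_k .$$
An informative run must therefore put substantial weight on both domains. An offline method learns which two domains matter only after it has spent its runs, so it has to cover the pairs in advance. With $2^{d-1}$ tasks, one can hide an interaction among $d$ domains in the same way.

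### 3.3 Theoretical Analysis

Our first result applies to every summary. The proof is in Appendix A.

**Theorem 1 (Swarm size lower bound).** *For every $n$ and $B$ there are $\varepsilon_0,c>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, let $W$ be any summary with $g$ rows, and put $d=\lfloor\log_2\lceil n/g\rceil\rfloor+1$.*

1. *For equal caps, $K^\star(W)\ge c\,\sigma^2m\log M$.*
2. *For equal caps and $g<n$, $K^\star(W)\ge c\,\sigma^2(mM+M^d)$.*
3. *For arbitrary caps, $g<n$ and $M\ge4d$, $K^\star(W)\ge c\,(\sigma+\sigma^2)M^d$.*

The two terms in part 2 have different sources:

- $mM$ is the cost of learning which domains help the same tasks.
- $M^d$ is the cost of observing how $d$ useful blocks of data act together.

Part 3 also quantifies the tradeoff with noise. Without repetition constraints and with $g<n$, a swarm of $O(m)$ runs can succeed only if $\sigma=O(m^{1-d})$.

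The required accuracy need not be extreme. If $B\ge d\log(25d)$, part 3 holds for every $\varepsilon\le\sqrt d/(16n)$.

## 4 The Swarm Construction Problem

### 4.1 Clustering and Probing

Suppose each family has at most $r$ tasks, and let $d=\lfloor\log_2r\rfloor+1$. The average law of a family belongs to the class $\mathcal G_r$ of functions
$$G(p)=c+\sum_{i=1}^r\lambda_i\exp(A_i^\top p),\qquad c\in[0,1],\quad\lambda_i\ge0,\quad\sum_i\lambda_i\le1,\quad|A_{ij}|\le B .$$
Represent domain $j$ by $v_j=(\sqrt{\lambda_i}\,e^{A_{ij}/2})_{i\le r}\in\mathbb R^r$, and let $e_j$ be the mix that uses only domain $j$. Expanding the square gives
$$\|v_j-v_k\|^2=G(e_j)+G(e_k)-2G\!\left(\tfrac{e_j+e_k}{2}\right). \tag{2}$$
Averages thus reveal which domains are interchangeable, even though they hide individual tasks.

**Algorithm 1** (parameters are set in Appendix B).

1. *Swarm.* Draw $O(M)$ anchor domains with probabilities $u_j/M$, and schedule the runs in (2) for each domain and anchor. Also draw $O(M^d)$ random $d$-tuples of domains. Schedule a fixed grid of mixes on each tuple together with domain 1. Train all these runs at once.
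2. *Regression.* For each family, use the anchor runs to sort the domains into a bounded number of classes. Then use the tuple runs to fit a law in $\mathcal G_r$ over the classes.
3. *Optimization.* Minimize the fitted objective over $Q$.

When $r=1$, repeated single-domain runs replace the anchor runs.

### 4.2 Theoretical Analysis

The next result is proved in Appendix B.

**Theorem 2 (Swarm size upper bound).** *Let $W$ be a family summary with $g$ families of at most $r$ tasks each, and put $d=\lfloor\log_2r\rfloor+1$. For arbitrary caps and every $\varepsilon>0$,*
$$K^\star(W)\le\begin{cases}C\,m\log M,&r=1,\\ C\,(mM+M^d),&r\ge2,\end{cases}$$
*where $C$ depends only on $r,B,\sigma,\varepsilon$. If a second swarm may be chosen after the first is scored, $C(mM+g)$ runs suffice.*

Splitting the tasks into $g$ families of size at most $\lceil n/g\rceil$ and combining the two theorems gives the optimal rate.

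**Corollary 3 (Optimal swarm size).** *Fix $n,B,\sigma$ and $0<\varepsilon\le\varepsilon_0$. For equal caps, uniformly over $2\le M\le m$, the best summary with $g$ rows has*
$$K^\star=\begin{cases}\Theta(m\log M),&g=n,\\ \Theta\big(mM+M^{\lfloor\log_2\lceil n/g\rceil\rfloor+1}\big),&g<n.\end{cases}$$

Olmix uses 52 tasks, and the largest of its three families has fewer than 32. The rates for this suite are as follows.

| Granularity | $g$ | Equal caps | No repetition constraints |
|---|---|---|---|
| Per-task | 52 | $m\log M$ | $m\log m$ |
| Two tasks merged | 51 | $mM$ | $m^2$ |
| Per-family | 3 | $mM+M^5$ | $m^5$ |
| Aggregated | 1 | $mM+M^6$ | $m^6$ |

Since $M\le\kappa\sum_jN_j/R$, partitioning a fixed corpus ever more finely keeps the swarm linear at every granularity. The separation appears when the corpus grows relative to the training budget.

## 5 Discussion

In our model, Olmix's linear swarm size cannot be improved in order, and per-task scores attain it up to a factor $\log M$. Without repetition constraints, no lossy linear summary permits a nearly linear offline swarm at small target error.

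**Limitations.** First, the rates are worst-case and are sharp in $m$ and $M$ only. They do not predict the size of the differences that Olmix measured on 24 domains. Second, the constant in Theorem 2 comes from a compactness argument, and we do not claim that Algorithm 1 is practical. Third, we assume that the per-task law is exact. The lower bounds do not cover nonlinear summaries or summaries chosen after seeing per-task scores.

**Future work.** A second round removes the $M^d$ term, but we do not know the optimal rate for a given number of rounds. The sharp joint dependence on $n$, $\sigma$ and $\varepsilon$ is also open.

## A Proofs for Section 3

### A.1 Definitions and Notation

We index runs by $h\in[K]$. We write TV and KL for total variation distance and Kullback–Leibler divergence. Each lower bound averages over a random law that is independent of the method. We may therefore condition on the method's own randomness and treat its swarm as fixed.

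We use **Tverberg's theorem**: any list of at least $(r-1)(D+1)+1$ points in a $D$-dimensional real affine space can be partitioned into $r$ parts whose convex hulls have a common point.

### A.2 Reduction to a Single Sum

**Lemma 1 (Every summary hides a sum).** *Let $r\le\lceil n/g\rceil$. To each function*
$$H(p)=\sum_{a=1}^r\exp(b_a^\top p),\qquad b_a\in[-B,B]^m,$$
*one can assign a law (1) with $F=H/n$, so that the observations under any two such functions $H,H'$ satisfy*
$$\mathrm{KL}\le\frac1{2\sigma^2}\sum_h\big(H(p^h)-H'(p^h)\big)^2,\qquad \mathrm{TV}\le\frac1{2\sigma}\Big(\sum_h\big(H(p^h)-H'(p^h)\big)^2\Big)^{1/2}.$$

*Proof.* The all-ones vector is in the row space of $W$, so the columns of $W$ lie in an affine space of dimension $g-1$. Also $n\ge(r-1)g+1$. Tverberg's theorem gives a partition $I_1,\dots,I_r$ of the tasks and probability vectors $\omega^a$ supported on $I_a$ with $W\omega^1=\dots=W\omega^r$.

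For $i\in I_a$, set $c_i=0$, $w_i=\omega^a_i$ and $A_i=b_a$. Then $f(p)=\sum_a\omega^a\exp(b_a^\top p)$. Hence $F=H/n$ and
$$Wy=W\big(\omega^1H(p)+\sigma\xi\big).$$
Since $\|\omega^1\|\le1$, the Gaussian KL formula and data processing give the first bound. Pinsker's inequality gives the second. ∎

### A.3 Hidden Interactions

For $d\ge2$, $\gamma\in(0,1)$ and $t$ in $\mathcal T=\{t\in\mathbb R^d_{\ge0}:\sum_\ell t_\ell\le1\}$, define
$$H_\pm(t)=\sum_{x\in\{0,1\}^d:\ (-1)^{|x|}=\pm1}\exp\Big(B\sum_{\ell=1}^d(\gamma-x_\ell)t_\ell\Big),$$
where $|x|=\sum_\ell x_\ell$. Each sum has $2^{d-1}$ terms, with coefficients in $[-B,B]$. Their difference factors:
$$0\le H_+(t)-H_-(t)=\prod_\ell e^{B\gamma t_\ell}(1-e^{-Bt_\ell})\le e^BB^d\prod_\ell t_\ell. \tag{3}$$

**Lemma 2 (No common optimum).** *There is $\gamma=\gamma(d,B)$ such that*
$$\Gamma:=\min_{\mathcal T}(H_++H_-)-\min_{\mathcal T}H_+-\min_{\mathcal T}H_->0 .$$
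*If $B\ge d\log(25d)$, one can ensure $\Gamma\ge\sqrt d/4$.*

*Proof.* All three functions are convex and symmetric in the coordinates, so their minima are attained on the diagonal. Put
$$\psi_\pm(s)=H_\pm(s,\dots,s)=\sum_{(-1)^{|x|}=\pm1}e^{Bs(\gamma d-|x|)},\qquad 0\le s\le1/d .$$
Let $s_0=1/(2d)$. Choose $\gamma d$ to be the mean of $|x|$ over even $x$, weighted by $e^{-Bs_0|x|}$. Then $0<\gamma<1$ and $\psi_+'(s_0)=0$. By strict convexity, $s_0$ is the only minimizer of $\psi_+$.

By (3), $\psi_+-\psi_-$ has positive derivative at $s_0$, so $\psi_-'(s_0)<0$. The two functions have no common minimizer, and compactness gives $\Gamma>0$.

For the second claim, take $\gamma=1/(2d)$ and $z=e^{-Bs}$. The range of $z$ contains $[1/(25d),1]$, and
$$\psi_++\psi_-=\frac{(1+z)^d}{\sqrt z}\ge\frac{1+dz}{\sqrt z}\ge2\sqrt d,\qquad \psi_+\le\frac{\cosh(dz)}{\sqrt z},\qquad\psi_-\le\frac{\sinh(dz)}{\sqrt z}.$$
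Evaluate the last two bounds at $z=1/d$ and $z=1/(25d)$, respectively. This gives $\Gamma\ge(2-\cosh1-5\sinh\frac1{25})\sqrt d>\sqrt d/4$. ∎

**Lemma 3 (The $M^d$ term).** *Let $d\ge2$, $2^{d-1}\le\lceil n/g\rceil$, $M\ge4d$ and $\varepsilon\le\Gamma/(4n)$. Put $\bar\sigma=\sigma/(e^BB^d)$. For arbitrary caps,*
$$K^\star(W)\ge\max\{\bar\sigma,\bar\sigma^2\}\,(M/4)^d .$$

*Proof.* Every cap is at most 1, so greedy packing splits the domains into $N=\lfloor M/2\rfloor$ blocks of capacity at least 1. Choose an ordered tuple of $d$ distinct blocks uniformly at random, and let $t_\ell(p)$ be the weight of $p$ on the $\ell$th. Apply Lemma 1 to $H_\pm(t(p))$.

Since $N\ge d+1$, the map $t$ sends $Q$ onto $\mathcal T$. The two regrets of any feasible mix therefore sum to at least $\Gamma/n$. Integrate against the minimum of the two observation laws and then average over the blocks:
$$2\varepsilon\ge\frac\Gamma n\,(1-\mathbb E\,\mathrm{TV}).$$
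Hence $\mathbb E\,\mathrm{TV}\ge1/2$. Put $X_h=\prod_\ell t_\ell(p^h)\in[0,1]$. Lemma 1 and (3) yield
$$\mathbb E\Big(\sum_hX_h^2\Big)^{1/2}\ge\bar\sigma. \tag{4}$$

The block weights of a mix sum to 1, so
$$\mathbb EX_h\le\frac1{N(N-1)\cdots(N-d+1)}\le(4/M)^d .$$
The left side of (4) is at most $\sum_h\mathbb EX_h$. By Jensen's inequality it is also at most $(\sum_h\mathbb EX_h)^{1/2}$. These two bounds prove the lemma. ∎

**Dense swarms.** Without repetition constraints and with $m>d$, the blocks can be single domains. If the proxy mixes are uniform on the simplex, then
$$\mathbb EX_h^2=\frac{2^d}{m(m+1)\cdots(m+2d-1)}.$$
Averaging over the swarm as well in (4) gives $K\ge\bar\sigma^2m^{2d}/2^d$. This dense design therefore at least doubles the exponent.

### A.4 Classifying Domains

In this subsection all caps equal $u=M/m$.

**Lemma 4 (The $mM$ term).** *If $g<n$ and $M\ge128$, then $K^\star(W)\ge c\sigma^2mM$ for all $\varepsilon\le c/n$, where $c=c(B)>0$.*

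*Proof.* Let $\pi=32/M$. Independently give each domain a sign $s_j$, equal to $+1$ with probability $3\pi$, to $-1$ with probability $\pi$, and to $0$ otherwise. With $\beta=B/2$, define
$$t(p)=\sum_j|s_j|p_j,\qquad x(p)=\sum_js_jp_j,\qquad H=2e^{-\beta t}\cosh(\beta x).$$
This is a sum of two exponentials, so Lemma 1 applies.

Let $E$ be the event that both nonzero signs have capacity at least 1. These capacities have means 96 and 32, and their variances are at most their means. Chebyshev's inequality gives $\Pr(E^c)\le1/8$. On $E$, the minimum of $H$ over $Q$ is $2e^{-\beta}$, attained at $t=1$, $x=0$.

Put $Z=1-t+|x|\in[0,1]$. For some $c_1=c_1(B)>0$,
$$H-2e^{-\beta}\ge2e^{-\beta}\big(\beta(1-t)+\beta^2x^2/2\big)\ge c_1Z^2. \tag{5}$$

We next show that a small swarm cannot balance the signs. Let $t_{-j}$ and $x_{-j}$ omit domain $j$. Changing $s_j$ from $+1$ to $-1$ changes $H(p)$ in absolute value by
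$$4e^{-\beta t}\sinh(\beta p_j)\,|\sinh(\beta x_{-j})|\le4\sinh^2(\beta)\,p_j\,t_{-j}(p).$$
Also $\mathbb E\,t_{-j}(p)^2\le\mathbb E\,t_{-j}(p)\le4\pi$.

Let $\mathrm{TV}_j$ compare the observations conditional on $s_j=+1$ and on $s_j=-1$. Use the same values for the other signs in both cases. Lemma 1, Jensen's inequality and $\sum_jp_j^2\le1$ give
$$\frac1m\sum_j\mathrm{TV}_j\le\frac{2\sinh^2\beta}{\sigma}\sqrt{\frac{4\pi K}{m}}\le\frac1{384},$$
provided $K\le c\sigma^2mM$ and $c$ is small enough.

Put $a_j^\pm=\mathbb E[\hat q_j\mid s_j=\pm1]$. Since $0\le\hat q_j\le u$, we have $|a_j^+-a_j^-|\le u\,\mathrm{TV}_j$. Therefore
$$\mathbb E\big[x(\hat q)-t(\hat q)/2\big]=\frac{3\pi}2\sum_j(a_j^+-a_j^-)\ge-\frac{48}m\sum_j\mathrm{TV}_j\ge-\frac18 .$$
As $Z\ge\frac12+(x-t/2)$, we get $\mathbb EZ(\hat q)\ge3/8$, and so $\mathbb E[Z(\hat q)\mathbf 1_E]\ge1/4$. By (5) and Jensen's inequality, the expected regret is at least $c_1/(16n)$. ∎

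**Lemma 5 (The $m\log M$ term).** *For every summary, $K^\star(W)\ge c\sigma^2m\log M$ for all $\varepsilon\le c/n$, where $c=c(B)>0$.*

*Proof.* Take independent $s_j\sim\mathrm{Bernoulli}(\pi)$. Put $t(p)=\sum_js_jp_j$ and apply Lemma 1 to $H=e^{-Bt}$. The largest feasible value of $t$ is $t^\star=\min\{1,u\sum_js_j\}$, and the regret is at least $Be^{-B}(t^\star-t(\hat q))/n$. It suffices to show that $\mathbb E[t^\star-t(\hat q)]\ge1/16$ whenever $K\le c\sigma^2m\log M$.

Let $\mathrm{KL}_j$ be the divergence of the observations given $s_j=1$ from those given $s_j=0$. Let $a_j^1$ and $a_j^0$ be the corresponding conditional means of $\hat q_j$. Changing $s_j$ changes $H(p)$ by at most $Bp_j$, so Lemma 1 and convexity of KL give
$$\sum_j\mathrm{KL}_j\le B^2K/(2\sigma^2).$$

*Case $M\le1024$.* Take $\pi=1/2$. The variable $Y=\frac2m\sum_js_j$ has mean 1 and variance $1/m\le1/2$. Thus
$$\mathbb Et^\star\ge\mathbb E\min\{1,Y\}=1-\tfrac12\mathbb E|Y-1|\ge5/8 .$$
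By Pinsker's inequality, for small $c$,
$$\mathbb Et(\hat q)=\frac12+\frac14\sum_j(a_j^1-a_j^0)\le\frac12+\frac{MB}{8\sigma}\sqrt{K/m}\le\frac9{16}.$$

*Case $M>1024$.* Take $\pi=8/M$. Chebyshev's inequality gives $\mathbb Et^\star\ge3/4$. Apply the variational inequality $\mathbb E_1\phi\le\mathrm{KL}_j+\log\mathbb E_0e^{\phi}$ to $\phi=\frac12(\log M)\,\hat q_j/u$. Convexity gives $e^\phi\le1+\sqrt M\,\hat q_j/u$, so
$$\tfrac12(\log M)\,a_j^1\le u\,\mathrm{KL}_j+\sqrt M\,a_j^0 .$$
Moreover $\sum_ja_j^0\le1/(1-\pi)\le2$. For small $c$ we conclude that
$$\mathbb Et(\hat q)=\pi\sum_ja_j^1\le\frac{8B^2K}{\sigma^2m\log M}+\frac{32}{\sqrt M\log M}\le\frac12 .\qquad∎$$

### A.5 Proof for Theorem 1

Part 1 is Lemma 5. If $g<n$, then $d\ge2$ and $2^{d-1}\le\lceil n/g\rceil$, so part 3 follows from Lemma 3. Its explicit accuracy threshold follows from Lemma 2.

For $M\ge\max\{128,4d\}$, part 2 follows from Lemmas 3 and 4. For smaller $M$, the quantity $mM+M^d$ is at most $m$ times a constant depending on $n$, so part 2 follows from part 1. ∎

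## B Proofs for Section 4

### B.1 Definitions and Notation

Fix one family, with law $G\in\mathcal G_r$. Its observations have Gaussian noise of variance at most $\sigma^2$, independent across runs. The vectors $v_j$ lie in the ball of radius $e^{B/2}$. With $\Lambda=2e^{3B/2}$, two Lipschitz bounds hold:

- **(L1)** $|G(p)-G(p')|\le\Lambda\|p-p'\|_1$, because each partial derivative is at most $Be^B\le\Lambda$ in absolute value.
- **(L2)** Moving weight $\alpha$ from domain $j$ to domain $k$ changes $G$ by at most $\Lambda\alpha\|v_j-v_k\|$.

For (L2), the change is at most $\alpha e^B\sum_i\lambda_i|A_{ij}-A_{ik}|$. Now use $|A_{ij}-A_{ik}|\le2e^{B/2}|e^{A_{ij}/2}-e^{A_{ik}/2}|$ and the Cauchy–Schwarz inequality.

### B.2 Identification and Clustering Lemmas

**Lemma 6 (Small faces determine the law).** *For each $\eta>0$ there is $\delta_0=\delta_0(r,B,\eta)>0$, independent of the number of domains, with the following property. Suppose $G,G'\in\mathcal G_r$ differ by at most $\delta_0$ on every mix supported on domain 1 and at most $d$ other domains. Then they differ by at most $\eta$ on the whole simplex.*

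*Proof.* First suppose that $G=G'$ on all these faces. Eliminating $p_1$ gives
$$G(p)-G'(p)=\int\exp\Big(\sum_{j\ge2}b_jp_j\Big)\,d\mu(b).$$
Here $\mu$ is a signed measure with at most $2r+1<2^{d+1}$ atoms. The constant terms contribute one atom at the origin.

Assume $\mu\ne0$. While more than one atom remains, choose a coordinate on which the remaining atoms are not all equal. Keep only those taking a least frequent value in that coordinate. Each step keeps at most half the atoms, so exactly one remains after a set $J$ of at most $d$ coordinates has been used.

The marginal of $\mu$ on $J$ is then nonzero. Distinct exponentials are linearly independent on any open set, so $G-G'$ does not vanish on the face $\{1\}\cup J$. This contradiction shows that $G=G'$ everywhere.

Now suppose that no $\delta_0$ works. There is then a sequence of pairs whose differences on the faces tend to zero, while each pair differs by more than $\eta$ at some mix $p$. Both laws depend on $p$ only through $(Ap,A'p)\in\mathbb R^{2r}$. By Carathéodory's theorem, we may take $p$ supported on at most $2r+1$ domains.

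Restrict each pair to those domains and domain 1. Along a subsequence, the number of domains is constant, and the parameters and $p$ converge. The limiting laws agree on all the faces and differ by at least $\eta$ at the limiting mix. This contradicts the exact case. ∎

**Lemma 7 (Offline clustering).** *For each $\delta>0$ there is $T=T(r,B,\delta)$ such that the following holds for every $\zeta\in(0,1)$. A random swarm, drawn without knowledge of $G$, yields a partition of $[m]$ into at most $T$ classes. With probability at least $1-\zeta$, there is a set $X$ with $u(X)\le\zeta$ such that*
$$\|v_j-v_k\|\le\delta\quad\text{whenever }j,k\notin X\text{ share a class.}$$
*The swarm has $O(mM)$ runs, or $O(m\log M)$ if $r=1$, with constants depending on $r,B,\sigma,\delta,\zeta$.*

*Proof.* If $r=1$, then $|v_j-v_k|^2\le|v_j^2-v_k^2|=|G(e_j)-G(e_k)|$. Use $O(\log M)$ runs per domain to estimate $G(e_j)$ within $\delta^2/3$, with failure probability at most $\zeta^2/M$. Clip the estimates to $[0,1+e^B]$ and sort them into bins of width $\delta^2/3$. Let $X$ consist of the failures. Then $\mathbb Eu(X)\le\zeta^2$, and Markov's inequality proves the claim.

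For general $r$, put $\theta=\delta/8$. Partition the ball containing the $v_j$ into $P$ cells of diameter at most $\theta$. We will choose a large constant $\rho\ge1$ and then a small constant $\tau>0$.

*The swarm.* By (2), a constant number of runs measures $\|v_j-v_k\|^2$ with centered Gaussian error of variance at most $\tau^2$. Prepare $P+1$ independent batches. In each batch, draw $\lceil\rho M\rceil$ anchors independently from $u/M$, counting repeated draws as separate anchors. Measure every ordered pair of anchors and, separately, every domain–anchor pair. Since $M\le m$, this takes $O(mM)$ runs, all fixed in advance.

*The partition.* Start with $L=[m]$ and process the batches in order. Let $U=u(L)$, and let $\nu$ be the number of the current batch's anchors that lie in $L$. Stop if $U\le\zeta/2$ or $\nu=0$. Otherwise:

1. Among the subsets of $\lceil\nu/P\rceil$ of these anchors, choose $S$ with the smallest measured mean squared distance over $S\times S$.
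2. Remove from $L$, as a new class, all domains whose measured mean squared distance to $S$ is at most $12\theta^2$.

The final $L$ is one more class, so we may take $T=P+2$.

*One batch.* Condition on the earlier batches, and suppose $U>\zeta/2$.

(a) The count $\nu$ is binomial with mean at least $\rho U$. By Chebyshev's inequality, $\nu\ge\rho U/2$ except with probability at most $8/(\rho\zeta)$.

(b) Each subset's score in step 1 has error with standard deviation at most $\tau P/\nu$. All these errors are at most $\theta^2$ in absolute value, except with probability at most
$$2^{\nu+1}\exp\big(-\theta^4\nu^2/(2\tau^2P^2)\big).$$
This tends to zero with $\tau$, uniformly over $\nu\ge1$. Some candidate subset lies in a single cell, so the true score of $S$ is at most $3\theta^2$. Let $z$ be the centroid of the vectors of $S$, and let $V$ be their mean squared distance to $z$. The true score equals $2V$, and hence $V\le2\theta^2$.

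(c) The mean squared distance from $j$ to $S$ is $\|v_j-z\|^2+V$. Call $j\in L$ *misjudged* if its measurement in step 2 is off by more than $\theta^2$. When (b) holds, any other $j\in L$ satisfies $\|v_j-z\|\le4\theta$ if it is removed, and $\|v_j-z\|>3\theta$ if it stays.

The errors in step 2 are independent of the choice of $S$. When (a) holds, $|S|\ge\rho U/(2P)$, so the expected misjudged capacity is at most
$$2U\exp\Big(-\frac{\theta^4\rho U}{4P\tau^2}\Big)\le\frac{8P\tau^2}{\rho\theta^4}.$$
This bound does not depend on $U$.

*All batches.* A set of capacity $y$ determined by earlier batches receives at most $2\rho y$ anchors in expectation from each later batch. Choose $\rho$ large and then $\tau$ small. By a union bound and Markov's inequality, the following hold together with probability at least $1-\zeta$:

- (a) and (b) hold in every batch reached with $U>\zeta/2$;
- the misjudged domains have total capacity at most $\zeta/2$;
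- no misjudged domain is an anchor of a later batch.

On this event, each $S$ has a member within $\sqrt2\,\theta$ of its centroid. That member is more than $3\theta$ from all earlier centroids. The centroids are thus more than $\theta$ apart and lie in distinct cells.

At most $P$ batches can therefore create a class, and the process stops with $u(L)\le\zeta/2$. Let $X$ consist of the final $L$ and all misjudged domains. Outside $X$, each class has diameter at most $8\theta=\delta$. ∎

### B.3 Proof for Theorem 2

Fix $\eta\in(0,1)$, and take $\delta_0\le\eta$ from Lemma 6. Apply Lemma 7 with $\delta=\delta_0/(8\Lambda)$ to obtain $T$, and then set $\zeta=\eta^2/(dT^{d+1})$. Let $\mathcal N$ be a finite net of $\triangle^d$ with $\ell_1$ radius $\delta_0/(4\Lambda)$.

**The swarm.** In addition to the runs of Lemma 7, draw $\lceil\rho'M^d\rceil$ independent tuples $(j_1,\dots,j_d)$ from $(u/M)^{\otimes d}$. For each tuple and each $\alpha\in\mathcal N$, run the mix
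$$\alpha_0e_1+\sum_{\ell=1}^d\alpha_\ell e_{j_\ell}$$
a constant number of times. The constant $\rho'$ is chosen below. The total number of runs is as claimed, and the same swarm serves every family.

**A reduced law.** Fix a family and condition on a successful clustering. Call a class *heavy* if its capacity is at least $\eta/T$. The other classes have total capacity at most $\eta$, so a heavy class exists.

Since $\zeta<\eta/T$, each heavy class has a representative outside $X$. Define $G^\circ\in\mathcal G_r$ on a reference coordinate and one coordinate per heavy class. The reference coordinate uses the coefficients of domain 1, and each class uses those of its representative. The representatives are needed only for the analysis.

For every ordered $d$-tuple of heavy classes $(C_1,\dots,C_d)$, with repetitions allowed, select the first sampled tuple in $C_1\times\dots\times C_d$. There are at most $T^d$ selections, and three things can go wrong:

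- A selection may not exist. This has probability at most $T^d\exp(-\rho'(\eta/T)^d)$, which is at most $\eta$ for large $\rho'$.
- A selected domain may lie in $X$. Each one is distributed proportionally to $u$ within its class, so this has probability at most $T^d\cdot d\zeta T/\eta=\eta$.
- The averaged noise at a selected tuple and net point may exceed $\delta_0/8$. With enough repetitions, this has probability at most $\eta$.

Outside these events, (L2) shows that each selected average is within $\delta_0/4$ of $G^\circ$ at the corresponding reduced mix.

**Regression.** Choose $\hat G^\circ\in\mathcal G_r$ within $\delta_0/4$ of all the selected averages. If there is none, or if a selection is missing, use the zero function.

On the good event, $\hat G^\circ$ and $G^\circ$ differ by at most $\delta_0/2$ at the net points. By (L1), they differ by at most $\delta_0$ on every face spanned by the reference coordinate and at most $d$ classes. Lemma 6 gives $|\hat G^\circ-G^\circ|\le\eta$ everywhere.

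For $q\in Q$, let $\bar q$ sum the weights within each heavy class and put the remaining weight on the reference coordinate. Set $\hat G(q)=\hat G^\circ(\bar q)$.

To compare $G(q)$ with $G^\circ(\bar q)$, move each domain's weight to its representative or to domain 1. By (L2), the domains in heavy classes outside $X$ contribute at most $\Lambda\delta\le\eta$. Because $q\le u$, all other domains together carry weight at most $\eta+\zeta\le2\eta$. By (L1), they contribute at most $4\Lambda\eta$.

Thus $\sup_Q|\hat G-G|\le(2+4\Lambda)\eta$, except with probability at most $4\eta$. The error never exceeds $1+e^B$, so
$$\mathbb E\sup_Q|\hat G-G|\le(6+4\Lambda+4e^B)\,\eta .$$

**Optimization.** The objective $F$ is a convex combination of the family laws with known weights. The same combination $\hat F$ of their estimates obeys the same bound. A minimizer of $\hat F$ over $Q$ has regret at most $2\sup_Q|\hat F-F|$. Taking $\eta$ small enough makes the expected regret at most $\varepsilon$.

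**Two swarms.** If a second swarm is allowed, run Lemma 7 first. Then, for each family and each tuple of heavy classes, draw one tuple directly from $C_1\times\dots\times C_d$, proportionally to $u$ in each coordinate. This uses at most $gT^d$ tuples, and the analysis above is unchanged. ∎
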